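# The exact worst-case risk of the nearest neighbor rule with a fixed finite sample

Claude

*Autonomous unpublished manuscript*

**Abstract**

Nock and Sebban bounded the risk of the nearest neighbor (NN) rule with a fixed reference sample under a continuity hypothesis and a covariance hypothesis. We remove the covariance hypothesis and replace the supremum in their penalty by an average, with an explicit second-order correction. For every sample on which the class probabilities vary sufficiently little, this yields the exact worst-case risk. For variations of any size, we determine the best possible bound in terms of their suprema.

*Keywords:* Nearest neighbor; Risk bounds; Fixed sample; Bayes risk

## 1. Introduction

Given a set $S$ of labeled points in a metric space, the nearest neighbor (NN) rule assigns to a new observation the class of the closest member of $S$. The rule goes back to Fix and Hodges (1951). For $c$ classes and Bayes risk $P_*$, Cover and Hart (1967) proved that its limiting risk is at most $2P_*-cP_*^2/(c-1)$.

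Most finite-sample studies treat $S$ as random. Psaltis et al. (1994) expanded the expected risk for smooth distributions. Shalev-Shwartz and Ben-David (2014) bounded it for two classes with Lipschitz class probabilities. Kontorovich and Weiss (2014) extended that analysis to any number of classes, and obtained $2P_*+4L|S|^{-1/(D+1)}$ for Lipschitz constant $L$, unit diameter and doubling dimension $D$. Chaudhuri and Dasgupta (2014) gave rates for rules that use a growing number of neighbors.

Drakopoulos (1995) considered instead a *fixed* sample, and added to the Cover–Hart bound a penalty measuring how much the class probabilities can change between a point and its neighbor. Nock and Sebban (2001), whose work is the closest to ours, reduced the penalty to the largest change for the Bayes class, multiplied by $1-cP_*/(c-1)$. Their theorem has two limitations. With three or more classes, it assumes that a certain covariance between the unknown class probabilities is nonnegative. Moreover, its penalty is a supremum, so that one remote point can determine it, however improbable that point is.

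We remove both limitations. Our main result (Theorem 3) needs only the continuity hypothesis, and its penalty depends only on averages. If the covariance hypothesis is also granted, we get a bound that never exceeds that of Nock and Sebban. We then determine the exact worst-case risk of each individual sample when the allowed changes are small (Theorem 4). For changes of any size, we find the optimal bound in terms of suprema (Theorem 6). It shows that the inequality of Nock and Sebban fails without their covariance hypothesis for every $c\ge3$, and by exactly how much. We finish with an optimal bound that does not depend on $c$, the two-class case, and examples.

## 2. Definitions and related theorems

We use the setting of Nock and Sebban (2001). The observation $X$ has law $\mu$ on a metric space $\mathcal X$, and there are $c\ge 2$ classes. The sample $S=\{x_1,\dots,x_N\}$ consists of distinct points. The *cell* $V_j$ is the set of points whose NN is $x_j$, ties being broken measurably.

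Let $a(x)=(a_1(x),\dots,a_c(x))$ be the vector of class probabilities at $x$, and put $b(x)=a(x_j)$ for $x\in V_j$. Let $m_x$ be a measurable choice of a class maximizing $a_i(x)$. The label of $x_j$ is drawn from $a(x_j)$, independently of everything else. The local Bayes and NN risks are therefore

$$P_*(x)=1-a_{m_x}(x),\qquad P_S(x)=1-a(x)\cdot b(x),$$

and $P_*$, $P_S$ are their expectations under $\mu$. We write

$$n=c-1,\qquad \kappa=\frac{c}{c-1},\qquad h(y)=2y-\kappa y^2,$$

so that $h(P_*)$ is the Cover–Hart bound. Norms are Euclidean, and $y^+$, $y^-$ denote positive and negative parts. The continuity hypothesis is the following.

**(H)** There are nondecreasing functions $f_i:[0,\infty)\to[0,1]$ such that, for all $x$ and $i$,

$$|a_i(x)-b_i(x)|\le\delta_i(x):=f_i(\operatorname{dist}(x,S)).$$

We call the $\delta_i$ the *moduli*. Since $a=b$ on $S$, we may take $f_i(0)=0$. Since the coordinates of $a-b$ sum to zero, a modulus exceeding the sum of the others can be lowered to that sum without changing (H). We thus assume

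$$\delta_i(x)\le\sum_{l\ne i}\delta_l(x)\quad\text{for all } i,x. \tag{1}$$

These conventions can only lower the earlier bounds. Put $\delta_{\max}=\sup_x\delta_{m_x}(x)$ and $\Delta=\sup_x\max_i\delta_i(x)$.

**Theorem 1** (Drakopoulos, 1995). *Under* (H) *with Hölder moduli, $P_S(x)\le h(P_*(x))+\max_i\delta_i(x)$ for every $x$.*

By concavity of $h$, this gives

$$P_S\le h(P_*)+\mathbb E\max_i\delta_i(X). \tag{2}$$

Drakopoulos also obtained a penalty decreasing in $P_*$, under an additional pointwise restriction on the moduli. Nock and Sebban replaced that restriction by a condition on the covariance over the non-Bayes classes,

$$\Gamma(x)=\sum_{i\ne m_x}a_i(x)b_i(x)-\frac1n\sum_{i\ne m_x}a_i(x)\sum_{i\ne m_x}b_i(x).$$

**(H\*)** $\quad\mathbb E\,\Gamma(X)\ge0$.

**Theorem 2** (Nock and Sebban, 2001). *Under* (H) *and* (H\*),

$$P_S\le h(P_*)+\delta_{\max}(1-\kappa P_*).$$

Their proof rests on the following identity, which can be checked by expansion:

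$$P_S(x)=h(P_*(x))+\big(a_{m_x}(x)-b_{m_x}(x)\big)\big(1-\kappa P_*(x)\big)-\Gamma(x). \tag{3}$$

## 3. Improved results

A *piece* is a set $C=V_j\cap\{x:m_x=i\}$ of positive measure, and $m_C=i$ is its class. For a vector-valued function, a subscript $C$ denotes its $\mu$-average over $C$. Let $t_C$ be the average of $\delta_{m_C}$ over $C$, and put

$$\bar\delta=\sum_C\mu(C)\,t_C=\mathbb E\,\delta_{m_X}(X),\qquad \sigma^2=\sum_C\mu(C)(t_C-\bar\delta)^2 .$$

For an ordering $\pi$ of the classes, define numbers $G_0^\pi(x),\dots,G_c^\pi(x)$ and a vector $v^\pi(x)$ by

$$G^\pi_k(x)=\min\Big\{\sum_{l\le k}\delta_{\pi(l)}(x),\ \sum_{l>k}\delta_{\pi(l)}(x)\Big\},\qquad v^\pi_{\pi(k)}(x)=G^\pi_k(x)-G^\pi_{k-1}(x).$$

This is the greedy construction of Edmonds (1970). Here it describes the largest allowed transfer of probability from the first classes to the last ones. The coordinates of $v^\pi$ sum to zero and satisfy $|v^\pi_i|\le\delta_i$. By (1), we also have $v^\pi_{\pi(1)}=\delta_{\pi(1)}$. Finally, let

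$$Q=\sum_C\mu(C)\max_{\pi:\,\pi(1)=m_C}\|v^\pi_C\|^2 .$$

This quantity is of second order, since Jensen's inequality gives $Q\le\mathbb E\sum_i\delta_i(X)^2$. When all classes have the same modulus,

$$Q=2\lfloor c/2\rfloor\sum_C\mu(C)\,t_C^2 . \tag{4}$$

**Theorem 3.** *Under* (H) *alone,*

$$P_S\le h\Big(P_*+\frac{\bar\delta}{2}\Big)+\frac Q4
=h(P_*)+\bar\delta\,(1-\kappa P_*)+\frac{Q-\kappa\bar\delta^2}{4}. \tag{5}$$

*If* (H\*) *also holds, then*

$$P_S\le h(P_*)+\min\Big\{\bar\delta\,(1-\kappa P_*)+\frac{\kappa\sigma^2}{4},\ \ \delta_{\max}(1-\kappa P_*)\Big\}. \tag{6}$$

**Proof.** The vector $b$ is constant on each piece, so

$$P_S=1-\sum_C\mu(C)\,a_C\cdot b_C .$$

Fix $C$. Coordinate $m_C$ of $a_C$ is a largest one. We can therefore choose an ordering $\pi$ that sorts $a_C$ in nonincreasing order and has $\pi(1)=m_C$.

For $x\in C$, let $d(x)=a(x)-b_C$. Its coordinates sum to zero, so (H) gives $\sum_{l\le k}d_{\pi(l)}(x)\le G^\pi_k(x)$. Summation by parts yields

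$$a_C\cdot d(x)=\sum_{k=1}^{c-1}\big(a_{C,\pi(k)}-a_{C,\pi(k+1)}\big)\sum_{l\le k}d_{\pi(l)}(x)\le a_C\cdot v^\pi(x).$$

Averaging over $C$ and setting $u_C=a_C-v^\pi_C/2$, we get

$$a_C\cdot b_C\ge\|a_C\|^2-a_C\cdot v_C^\pi=\|u_C\|^2-\tfrac14\|v^\pi_C\|^2. \tag{7}$$

Put $y=P_*+\bar\delta/2$. The coordinates of each $u_C$ sum to one, and $\sum_C\mu(C)u_{C,m_C}=1-y$. Let $w^i$ be the vector with $1-y$ in position $i$ and $y/n$ elsewhere. Then, for any $i$,

$$\sum_C\mu(C)\,u_C\cdot w^{m_C}=(1-y)^2+\frac{y^2}{n}=\|w^i\|^2=1-h(y).$$

It follows that

$$\sum_C\mu(C)\|u_C\|^2=1-h(y)+\sum_C\mu(C)\|u_C-w^{m_C}\|^2.$$

Together with (7), this gives

$$P_S\le h(y)+\frac Q4-\sum_C\mu(C)\,\|u_C-w^{m_C}\|^2, \tag{8}$$

which proves (5).

For (6), apply identity (3) to the vectors $a_C,b_C$. As $b$ is constant on $C$, the covariance term is the average of $\Gamma$ over $C$. Write $p_C=1-a_{C,m_C}$ and $r_C=p_C-P_*$. Using $1-\kappa p_C\ge0$, (H) and (H\*), we obtain

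$$\begin{aligned}
P_S&\le\sum_C\mu(C)\big[h(p_C)+t_C(1-\kappa p_C)\big]\\
&=h(P_*)+\bar\delta(1-\kappa P_*)-\kappa\sum_C\mu(C)\big[r_C^2+r_C(t_C-\bar\delta)\big].
\end{aligned}$$

The last bracket is at least $-(t_C-\bar\delta)^2/4$. This gives the first entry of the minimum, and the second is Theorem 2. □

Since $\sigma^2\le\bar\delta(\delta_{\max}-\bar\delta)$, bound (6) is strictly smaller than that of Theorem 2 whenever $\bar\delta<\delta_{\max}$ and $\kappa\bar\delta<4(1-\kappa P_*)$. For a common modulus we have $Q\le c\Delta\bar\delta$, so (5) is strictly smaller than (2) whenever $\bar\delta>0$ and $\Delta\le4P_*/n$.

We next determine the worst-case risk of a given sample. For a map $g$ assigning a class to each cell, let $\bar\delta_g$ and $Q_g$ be the values of $\bar\delta$ and $Q$ computed with $m_x=g(j)$ on $V_j$. They depend only on $g$, $\mu$, $S$ and the moduli.

**Theorem 4.** *Fix $\mu$, $S$, the moduli, and $p\in(0,1/\kappa)$. Suppose that*

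$$\Delta\le\min\Big\{\frac{2p}{3n},\ \frac{1-\kappa p}{8\sqrt c}\Big\}. \tag{9}$$

*Among all class probabilities that satisfy* (H) *and have Bayes risk $p$,*

$$\max P_S=\max_g\Big[h\Big(p+\frac{\bar\delta_g}{2}\Big)+\frac{Q_g}{4}\Big]. \tag{10}$$

*In particular, for a common modulus with average $t_j$ on $V_j$,*

$$\max P_S=h\Big(p+\frac{\bar\delta}{2}\Big)+\frac{\lfloor c/2\rfloor}{2}\sum_j\mu(V_j)\,t_j^2 . \tag{11}$$

**Proof.** Put $M=1-\kappa p$, so that $\Delta\le M/11$. Since $\kappa\le2$, for $y\in[p,p+\Delta/2]$ and $l\ne i$ the vectors $w^i$ of the previous proof satisfy

$$w^i_i-w^i_l=1-\kappa y\in[M-\Delta,\,M]. \tag{12}$$

*Attainment.* Fix $g$ and take $y=p+\bar\delta_g/2$. On $V_j$, choose an ordering $\pi_j$ attaining the maximum in $Q_g$, and let $\bar v_j$ be the average of $v^{\pi_j}$ over $V_j$. On a null cell, take any ordering starting with $g(j)$, and $\bar v_j=0$. Define

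$$a(x)=w^{g(j)}-\tfrac12\bar v_j+v^{\pi_j}(x),\qquad x\in V_j. \tag{13}$$

The coordinates of $a(x)$ sum to one, and differ from those of $w^{g(j)}$ by at most $3\Delta/2\le p/n$. They are thus nonnegative. By (12), coordinate $g(j)$ exceeds every other by at least $M-4\Delta>0$, so it is the Bayes class.

As $v^{\pi_j}(x_j)=0$, we have $b=w^{g(j)}-\bar v_j/2$ on $V_j$, and (H) holds. The average of $a$ over $V_j$ is $w^{g(j)}+\bar v_j/2$. Hence the Bayes risk is $y-\bar\delta_g/2=p$, and

$$P_S=1-\sum_j\mu(V_j)\Big(\|w^{g(j)}\|^2-\tfrac14\|\bar v_j\|^2\Big)=h(y)+\frac{Q_g}4 .$$

*Upper bound.* Take any admissible class probabilities, and let $y=p+\bar\delta/2$. Call a cell *mixed* if it contains at least two pieces, and let $\eta$ be the total mass of the mixed cells. Choose $g$ to agree almost everywhere with the Bayes class on the other cells. Then

$$|\bar\delta-\bar\delta_g|\le\eta\Delta,\qquad Q-Q_g\le\eta c\Delta^2.$$

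Since $0\le h'\le2M$ on $[p,p+\Delta/2]$,

$$h(y)+\frac Q4-h\Big(p+\frac{\bar\delta_g}2\Big)-\frac{Q_g}4
\le\eta\Big(M\Delta+\frac{c\Delta^2}4\Big)\le\eta M^2\Big(\frac1{11}+\frac1{256}\Big)\le\frac{\eta M^2}{10}. \tag{14}$$

Now let $C$ be a piece of class $i$ in a mixed cell. Some point of that cell has a Bayes class $l\ne i$, so (H) gives $b_{C,i}-b_{C,l}\le2\Delta$. The coordinates of $u_C$ are within $3\Delta/2$ of those of $b_C$, whence $u_{C,i}-u_{C,l}\le5\Delta$. By (12),

$$\|u_C-w^i\|^2\ge\frac{(M-6\Delta)^2}{2}\ge\frac{25M^2}{242}>\frac{M^2}{10}.$$

The sum subtracted in (8) is therefore at least $\eta M^2/10$. With (14), this proves (10). Formula (11) follows from (4). □

The first-order term of (5) remains optimal under global Hölder continuity. Assume (9) for the common modulus $K\operatorname{dist}(x,S)^\gamma$, with $0<\gamma\le1$. In (13), use the same class and the same ordering on all cells, and replace $\bar v_j$ by the average over $\mathcal X$. Each $a_i$ is then Hölder on all of $\mathcal X$, with constant $K$ and exponent $\gamma$. The same computation gives $P_*=p$ and

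$$P_S=h(p+\bar\delta/2)+\tfrac12\lfloor c/2\rfloor\bar\delta^2\ge h(p)+\bar\delta(1-\kappa p).$$

Condition (9) fails when the moduli are large or the classes are numerous. We now treat all parameter values, measuring the moduli by suprema as in Theorem 2. Fix $\varepsilon\in(0,1]$ and $\delta\in[0,1]$, and consider the condition

$$\delta_{m_x}(x)\le\delta,\qquad \delta_i(x)\le\varepsilon\ \ (i\ne m_x),\qquad\text{for all }x. \tag{15}$$

By (1), we may and do assume $\delta\le n\varepsilon$. The choice $\varepsilon=1$ leaves the non-Bayes classes unconstrained.

We need the least possible contribution of these classes to $a\cdot b$. For $t\in[0,n\varepsilon]$, $q\in(0,\infty]$ and a real $p\in[0,nq]$, let $\Omega(p,t,q)$ be the minimum of $\alpha\cdot\beta$ over nonnegative vectors $\alpha,\beta\in\mathbb R^n$ such that

$$\sum_i\alpha_i=p,\qquad\sum_i\beta_i=p+t,\qquad\alpha_i\le q,\qquad|\alpha_i-\beta_i|\le\varepsilon .$$

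Constant vectors are feasible, so the minimum exists. Let $J=[-\varepsilon,\min(\varepsilon,q)]$. Let $e\in J^n$ have sum $-t$ and at most one coordinate in the interior of $J$. This determines $e$ up to the order of its coordinates.

**Lemma 5.** *Let $s=\sum_ie_i^+$. If $p\le s$, then $\Omega(p,t,q)=0$. Otherwise,*

$$\Omega(p,t,q)=\sum_i\alpha_i(\alpha_i-e_i),\qquad \alpha_i=\min\big\{q,\ \max\{e_i^+,\ \nu+e_i/2\}\big\},$$

*where $\nu$ is chosen so that $\sum_i\alpha_i=p$.*

**Proof.** If $p\le s$, the vectors $\alpha=(p/s)e^+$ and $\beta=\frac{p+t}{s+t}e^-$, with $0/0=0$, are feasible and have disjoint supports.

Let $p>s$. Among the minimizers, choose one for which $d=\alpha-\beta$ has the largest norm. The vector $d$ lies in the polytope $\{d\in J^n:\sum_i d_i=-t\}$, whose vertices are the permutations of $e$. By convexity, $\sum_i d_i^+\le s$. Hence $\sum_i\min(\alpha_i,\beta_i)\ge p-s>0$, and some $j$ has $\alpha_j,\beta_j>0$.

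We claim that $\beta_i>0$ whenever $d_i$ is interior to $J$. Suppose instead that $\beta_i=0$. Then $i\ne j$ and $\alpha_i<\min(\varepsilon,q)$. There are two cases.

- If $d_j>-\varepsilon$, moving a small mass $\tau$ from $\alpha_j$ to $\alpha_i$ is feasible and lowers $\alpha\cdot\beta$ by $\tau\beta_j$.
- If $d_j=-\varepsilon$, moving $\tau$ from $j$ to $i$ in both vectors is feasible. It changes $\alpha\cdot\beta$ by $\tau(\alpha_i-\alpha_j-\beta_j)+2\tau^2$, which is negative for small $\tau$ because $\beta_j\ge\varepsilon>\alpha_i$.

Both cases contradict minimality, which proves the claim.

If two coordinates of $d$ were interior to $J$, we could therefore move mass between the corresponding coordinates of $\beta$ in either direction. The objective is affine along this move, hence constant by minimality. One of the two directions increases $\|d\|$, contrary to our choice. So $d$ is a permutation of $e$.

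It remains to minimize $\sum_i\alpha_i(\alpha_i-e_i)$ subject to $e_i^+\le\alpha_i\le q$ and $\sum_i\alpha_i=p$. This is a standard water-filling problem. The stated $\alpha_i$ minimizes $\alpha_i(\alpha_i-e_i)-2\nu\alpha_i$ on its interval, and a suitable $\nu$ exists by continuity. □

For $p\in[0,1/\kappa]$, set $q=1-p$, $t=\min(\delta,q)$ and

$$\Phi(p)=1-q(q-t)-\Omega(p,t,q).$$

Let $\widehat\Phi$ be the least concave majorant of $\Phi$ on $[0,1/\kappa]$. To obtain a closed form, let $\rho\in[0,\varepsilon]$ be the distance from $\delta$ to the set $\{(c+2k)\varepsilon:k\in\mathbb Z\}$, and put

$$W(z)=\begin{cases}\Big[\big((z-(n-1)\varepsilon)^+\big)^2-\rho^2\Big]^+, & z\le n\varepsilon,\\[4pt] z^2/n-(n-1)\varepsilon^2-\rho^2, & z\ge n\varepsilon.\end{cases}$$

**Theorem 6.** *Under* (H) *and* (15),

$$P_S\le\widehat\Phi(P_*)\le 2P_*-P_*^2+\delta(1-P_*)-\tfrac14W(2P_*+\delta). \tag{16}$$

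*For all $c$, $\delta$, $\varepsilon$ as above and every $p\in[0,1/\kappa]$, some problem with $P_*=p$ attains the first bound. The two bounds coincide if $\delta\le1-p$ and either $p\le1/2$ or $\varepsilon\le1-\kappa p$.*

**Proof.** Consider probability vectors $a,b$ with

$$a_1=\max_ia_i=q=1-p,\qquad |a_1-b_1|\le\delta,\qquad|a_i-b_i|\le\varepsilon\quad(i>1).$$

Necessarily $a_1-b_1\le t$. The coordinates $b_2,\dots,b_c$ can receive a total additional mass $n\varepsilon-(a_1-b_1)$ without violating their constraints. We can therefore transfer mass from $b_1$ to them until $a_1-b_1=t$. Since $a_1$ is maximal, this does not increase $a\cdot b$. By the definition of $\Omega$, the largest value of $1-a\cdot b$ is exactly $\Phi(p)$.

Let $\mathcal K\subset\mathbb R^2$ be the compact set of all pairs $(p,1-a\cdot b)$ arising from such vectors. The upper boundary of its convex hull is the graph of $\widehat\Phi$. Every pair $(P_*(x),P_S(x))$ lies in $\mathcal K$, which proves the first inequality.

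Conversely, each point of this boundary is a convex combination of two points of $\mathcal K$, given by pairs $(a',b')$ and $(a'',b'')$. Take $\mathcal X=\{0,1,3,4\}\subset\mathbb R$ and $S=\{0,3\}$, with class probabilities $b',a',b'',a''$ in that order. Put the two weights of the combination on the points $1$ and $4$, and select class $1$ as their Bayes class. Take $f_1(r)=\delta\min(r,1)$ and $f_i(r)=\varepsilon\min(r,1)$ for $i>1$, lowered if necessary to satisfy (1). This problem satisfies (H) and (15), and attains the bound.

For the second inequality, continue the transfer until $a_1-b_1=\delta$, allowing $b_1$ to become negative, and drop the constraints $a_i\le q$. This gives

$$\Phi(p)\le B(p):=1-q(q-\delta)-\Omega(p,\delta,\infty).$$

We evaluate the last term by Lemma 5. Here $n-1$ coordinates of $e$ have absolute value $\varepsilon$, and the remaining one has absolute value $\rho$. With $z=2p+\delta$, the case $p\le s$ is the case $z\le(n-1)\varepsilon+\rho$.

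Otherwise, put $z_i=\alpha_i+\beta_i$. We must minimize $\frac14\sum_i(z_i^2-e_i^2)$ subject to $z_i\ge|e_i|$ and $\sum_i z_i=z$. For $z\le n\varepsilon$, the minimizer has $n-1$ coordinates equal to $\varepsilon$ and one equal to $z-(n-1)\varepsilon$. For $z\ge n\varepsilon$, all its coordinates equal $z/n$. In every case $\Omega(p,\delta,\infty)=W(z)/4$, so $B(P_*)$ is the right side of (16).

The two branches of $W$ are convex and agree at $n\varepsilon$. There the left slope is at most $2\varepsilon$ and the right slope is $2\varepsilon$. Thus $W$ is convex, $B$ is concave, and $\widehat\Phi\le B$.

Finally, the minimizers just found satisfy $\alpha_i\le p$ and

$$\alpha_i\le\max\{\varepsilon,\ (z/n+\varepsilon)/2\}\le p/n+\varepsilon .$$

So $\alpha_i\le q$ if $p\le1/2$ or $\varepsilon\le1-\kappa p$. If also $\delta\le q$, neither relaxation has any effect, and $\Phi(p)=\widehat\Phi(p)=B(p)$. □

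For example, when $\varepsilon=\delta$ and $2P_*\ge(c-2)\delta$, the right side of (16) is

$$h(P_*)+\delta(1-\kappa P_*)+\big(2\lfloor c/2\rfloor-\kappa\big)\frac{\delta^2}{4}.$$

This value is attained whenever $\delta\le1-\kappa P_*$. In that range the last term is the exact cost of dropping (H\*) from Theorem 2, and it is positive for every $c\ge3$. For $c=3$ and $\delta=0.2$, the vectors $a=(0.7,0.2,0.1)$ and $b=(0.5,0.2,0.3)$ give the risk $0.58$, whereas the formula of Theorem 2 gives $0.575$.

One may also ask, as Kontorovich and Weiss (2014) do, for a bound that does not depend on $c$. The best one in terms of $P_*$ and $\bar\delta$ is as follows.

**Proposition 7.** *Under* (H), *if $P_*+\bar\delta<1$, then*

$$P_S\le2P_*+\bar\delta-\frac{P_*^2}{1-\bar\delta}.$$

*No smaller function of $P_*$ and $\bar\delta$ is a valid bound for all $c$.*

**Proof.** Put $q=a_{m_x}(x)$ and $t=\delta_{m_x}(x)$. We have $a\cdot b\ge q(q-t)^+$ and $(q-t)^+\le q(1-t)$. Hence

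$$\big((q-t)^+\big)^2\le(1-t)\,a\cdot b.$$

(This is the known convex envelope of a product over a triangle; see Linderoth, 2005.) The Cauchy–Schwarz inequality now gives $(1-P_*-\bar\delta)^2\le(1-\bar\delta)(1-P_S)$, which is the bound.

For optimality, take $\mathcal X=\{0,1,3\}$, $S=\{0,3\}$ and $f_i(r)=\min(r,1)$. Put mass $\bar\delta$ at $1$, and let $a(0)$ and $a(1)$ be concentrated on different classes. Put the remaining mass at $3$, with $a(3)=(1-y,y/n,\dots,y/n)$ and $y=P_*/(1-\bar\delta)$. For large $c$, the Bayes risk is $P_*$ and $P_S=2P_*+\bar\delta-\kappa P_*^2/(1-\bar\delta)$. Let $c\to\infty$. □

With two classes, $\Gamma$ vanishes identically, as Nock and Sebban observed. Theorems 3 and 4 then sharpen their two-class result.

**Corollary 8.** *Under* (H), *for $c=2$,*

$$P_S\le2P_*-2P_*^2+\min\Big\{\bar\delta(1-2P_*)+\frac{\sigma^2}{2},\ \ \delta_{\max}(1-2P_*)\Big\}.$$

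*Under* (9), *the exact worst-case penalty of the sample is the first entry of the minimum, with $\sigma^2$ computed over the cells.*

Two examples show the size of the gain. First, let $\mu$ be uniform on $[0,1]$, let $S$ consist of the midpoints of $N$ equal intervals, and let all moduli equal $L\operatorname{dist}(x,S)$. Every cell average is $\Delta/2$. Under (9), the worst two-class penalty is therefore exactly half that of Theorem 2. For $c=3$, $P_*=0.3$ and $\Delta=0.03$, condition (9) holds and the penalties added to $h(P_*)$ are:

| Bound | Hypotheses | Penalty |
|---|---|---|
| Theorem 2 | (H), (H\*) | $0.0165$ |
| Eq. (2) | (H) | $0.0150$ |
| Eq. (11), exact | (H) | $0.00827\ldots$ |

Second, let $\mu$ be a standard Gaussian law and $f_i(r)=\min(1,Lr)$, with $L>0$. Every finite sample has $\delta_{\max}=1$, so the penalty of Theorem 2 never decreases as points are added. Along an i.i.d. sequence of reference points, $\bar\delta\to0$ almost surely by dominated convergence, and $Q\le c\bar\delta$. Thus (5) converges to the Cover–Hart bound.

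## 4. Conclusion

Under the continuity hypothesis alone, the finite-sample penalty of the NN rule is at most the mean modulus of the Bayes class times $1-\kappa P_*$, plus an explicit second-order term. For small moduli, this gives the exact worst case of every fixed sample. For arbitrary moduli, Theorem 6 gives the exact worst case over all samples. The worst case of an individual sample outside (9) remains open.

A traditional use of such inequalities is to bound the Bayes risk from below. Since $1-\kappa h(y)=(1-\kappa y)^2$, inequality (5) gives

$$P_*\ge\frac1\kappa\Big(1-\sqrt{1-\kappa(P_S-Q/4)}\Big)-\frac{\bar\delta}2 .$$

Here $\bar\delta$ and $Q$ may be replaced by the upper bounds $\mathbb E\max_i\delta_i(X)$ and $\mathbb E\sum_i\delta_i(X)^2$. Once the moduli are specified, both can be estimated from unlabeled observations, and no covariance condition has to be verified.
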